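# Multiple-access channels polarize at the optimal rate, uniformly in the number of users

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an $m$-user multiple-access channel with uniform inputs from a prime field $\mathbb F_q$, and let all users apply the same random invertible $N\times N$ matrix. It is shown that the $N$ resulting channels are at expected average distance $O(m/\sqrt N)$, measured in entropy, from deterministic linear channels. The constant depends only on $q$, and the order is optimal in both $m$ and $N$. For every $\eta>0$, a Kronecker product of random kernels whose size does not depend on $m$ attains $mN^{-1/2+\eta}$. It yields polar codes with this gap to the uniform-input sum rate and error probability $m/\mathrm{poly}(N)$. The same analysis shows that $m$ users can share one linear code of length $O(\delta^{-2}\log(m/\delta))$, at a rate $\delta$ below the best that a shared linear code allows. The proofs use the polynomial Freiman–Ruzsa theorem. Decoding complexity remains exponential in $m$.

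## I. Introduction

Arıkan's polarization [1] turns independent copies of a channel into channels that are nearly noiseless or nearly useless. Şaşoğlu, Telatar and Yeh [2] asked whether a multiple-access channel (MAC) behaves in the same way when its users are transformed together. For two users they found five limiting rate regions. For any fixed number of users, the limits are the channels that reveal some linear forms of the inputs and nothing else [3], [4].

For one user, the speed of polarization is now well understood. The distance from the extremes decays polynomially in the block length $N$ [5]–[7], and large kernels bring it down to $N^{-1/2+\eta}$ [8]–[10]. Rate splitting transfers these codes to MACs [11], but does so by avoiding joint polarization. The published analyses of joint polarization that we know fix the number $m$ of users. Those of [2] and [3] follow one linear form of the inputs at a time, and this loses too much when $m$ is large. Suppose, for instance, that the receiver sees a uniformly random subspace of dimension $m/2$ together with the input modulo that subspace. The sum rate is $m/2$. Yet any given nonzero linear form is completely hidden, except with probability at most $q^{-m/2}$.

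We will show that the number of users does not slow polarization down at all. For uniform inputs over a prime field, and with no assumption on how the channel couples the users, a random transform polarizes to accuracy $O(1/\sqrt N)$ per user (Theorem 4). No linear transform common to all users does better on every channel. A recursive construction with kernels of a size independent of $m$ comes within a factor $N^\eta$ of this bound (Theorem 10).

The method also gives a coding theorem that does not mention polarization. When all users employ cosets of one linear code, each subspace of $\mathbb F_q^m$ gives rise to its own error event. The resulting rate conditions are known for fixed $m$ and growing block length [12], [13]. There are $q^{\Theta(m^2)}$ subspaces, but Theorem 5 shows that a block length logarithmic in $m$ suffices.

Two known tools are used. The first is the Harder–Narasimhan filtration [14], which we apply to conditional entropy on the lattice of subspaces. The second is the entropic polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [15], [16]. Abbe, Sandon, Shashkov and Viazovska [17] brought that theorem into coding theory, to polarize the layers of Reed–Muller codes. Park [18], building on Cohen and Zakharov [19], combined it with a subspace condition like our semistability to study the entropy of a sum of two copies. Our main new step is to turn the theorem into a diffusion inequality for the residual entropy of a random code as its length grows by one. The diffusion constant does not depend on $m$.

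## II. Preliminaries

Throughout, $q$ is prime, entropies are to the base $q$, and $\ln$ is the natural logarithm. We write $x_+=\max\{x,0\}$ and $\bar x=\min\{x,1-x\}$.

An $m$-user MAC $P$ has a discrete output $Y$ and an input $X$ uniform on $V=\mathbb F_q^m$, with one coordinate for each user. Put $H(P)=H(X\mid Y)$. The sum rate is $I(P)=m-H(P)$. For a subspace $T\subseteq V$, let
$$h_P(T)=H(X\mid X\bmod T,\,Y)=H(P)-H(X\bmod T\mid Y).$$
On coordinate subspaces, the numbers $\dim T-h_P(T)$ are the mutual informations that define the uniform-input rate region. Submodularity of entropy gives
$$h_P(T)+h_P(T')\le h_P(T\cap T')+h_P(T+T').\tag{1}$$

The *extremal* MACs are those with $Y=X\bmod T$. For $m=2$, their rate regions are the five found in [2].

**Definition 1.** The distance from $P$ to the extremal MACs is $D(P)=\min_TD(P,T)$, where
$$D(P,T)=H(X\bmod T\mid Y)+\bigl[\dim T-h_P(T)\bigr].$$

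The first term is the uncertainty left in $X\bmod T$. The second is the information that $Y$ carries beyond $X\bmod T$. For every subspace $T'$,
$$h_P(T)-\dim T+\dim(T\cap T')\le h_P(T')\le H(X\bmod T\mid Y)+\dim(T\cap T').$$
Hence all the rate constraints of $P$ are within $D(P)$ of those of a single extremal MAC.

Let $(X_1,Y_1),\dots,(X_\ell,Y_\ell)$ be independent uses of $P$, and let $G$ be an invertible $\ell\times\ell$ matrix over $\mathbb F_q$. Set $U_i=\sum_jG_{ij}X_j$, so that each user encodes separately with $G^{-1}$. The synthetic channels are the $m$-user MACs
$$P_{(i)}\colon\ U_i\to(Y^\ell,U^{i-1}),\qquad i=1,\dots,\ell .$$
They satisfy $\sum_iH(P_{(i)})=\ell H(P)$. The choice $U_1=X_1-X_2$, $U_2=X_2$ gives the channels $P^-,P^+$ of [2]. A *random* $G$ will always be uniform among invertible matrices and independent of everything else.

We next attach $m$ numbers to $P$. The function
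$$\Psi_P(t)=\max_T\,\bigl[h_P(T)-t\dim T\bigr],\qquad t\in\mathbb R,$$
is convex and piecewise linear, with integer derivatives. It equals $H(P)-tm$ for $t\le0$ and vanishes for $t\ge1$. Therefore
$$\Psi_P(t)=\sum_{j=1}^m(z_j-t)_+$$
for unique numbers $1\ge z_1\ge\dots\ge z_m\ge0$, whose sum is $H(P)$. We call them the *slopes* of $P$. For $0\le t\le1$, define
$$D_t(P)=(1-t)H(P)-\Psi_P(t)=\sum_j\min\{(1-t)z_j,\ t(1-z_j)\}.\tag{2}$$
Since $D(P,T)=H(P)+\dim T-2h_P(T)$, we have
$$D(P)=2D_{1/2}(P)=\sum_j\bar z_j .\tag{3}$$

Call $P$ *semistable of slope $z$* if all its slopes equal $z$. Equivalently, $H(P)=zm$ and $h_P(T)\le z\dim T$ for all $T$. The following is the standard Harder–Narasimhan construction.

**Lemma 2.** *Let $\zeta_1>\dots>\zeta_r$ be the distinct slopes of $P$, with multiplicities $m_1,\dots,m_r$. There are subspaces $0=T_0\subset\dots\subset T_r=V$ with*
$$\dim T_c=\sum_{b\le c}m_b,\qquad h_P(T_c)=\sum_{b\le c}m_b\zeta_b .$$
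*Write $X=(X^{[1]},\dots,X^{[r]})$ in a basis adapted to this chain, so that $X\bmod T_c$ is equivalent to $X^{[>c]}$. Then the MAC*
$$P^{[c]}\colon\ X^{[c]}\to(Y,X^{[>c]})$$
*is semistable of slope $\zeta_c$.*

*Proof.* Choose $t_0>\zeta_1>t_1>\dots>\zeta_r>t_r$, and let $T_c$ attain $\Psi_P(t_c)$. The line $t\mapsto h_P(T_c)-t\dim T_c$ coincides with $\Psi_P$ on the linear piece containing $t_c$. This gives the two formulas.

Test $\Psi_P(t_{c-1})$ on $T_{c-1}\cap T_c$ and $\Psi_P(t_c)$ on $T_{c-1}+T_c$. Adding the two inequalities and using (1),
$$0\ge(t_{c-1}-t_c)\bigl[\dim T_{c-1}-\dim(T_{c-1}\cap T_c)\bigr].$$
Thus $T_{c-1}\subset T_c$. Finally, $T_{c-1}$ attains $\Psi_P(\zeta_c)$. So for $T_{c-1}\subseteq T\subseteq T_c$,
$$h_{P^{[c]}}(T/T_{c-1})=h_P(T)-h_P(T_{c-1})\le\zeta_c\dim(T/T_{c-1}),$$
with equality at $T=T_c$. ∎

We call the $P^{[c]}$ the *layers* of $P$. Since $G$ acts by scalars, it commutes with the change of basis in Lemma 2.

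It remains to recall two facts from additive combinatorics. The Ruzsa distance between $V$-valued random variables is
$$d[A;A']=H(A-A')-\tfrac12H(A)-\tfrac12H(A'),$$
evaluated on independent copies. It is symmetric and obeys the triangle inequality. If $W_T$ is uniform on $T$, then
$$2d[A;W_T]=H(A\bmod T)+\dim T-H(A\mid A\bmod T)=:D(A,T).$$

**Theorem 3** ([15, Theorem 1.8], [16, Theorem 1.3]). *There is a constant $K\ge1$, depending only on $q$, such that for all $m$ and all $\mathbb F_q^m$-valued $A,A'$,*
$$\min_TD(A,T)\le2K\,d[A;A'].$$
*For $q=2$ one may take $K=6$.*

The second fact is the entropic Balog–Szemerédi–Gowers inequality [15, Lemma A.2]. If $A,A'$ are jointly distributed in an abelian group and $S=A+A'$, then
$$\sum_s\Pr[S=s]\;d\bigl[(A\mid S=s);(A'\mid S=s)\bigr]\le3I(A;A')+2H(S)-H(A)-H(A').\tag{4}$$

From here on, $B=49(K+1)$. It depends only on $q$.

## III. Polarization

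Our first result determines the worst-case accuracy of joint polarization up to a constant factor.

**Theorem 4.** *For every $m$, every $m$-user MAC $P$ and every $\ell$, a random $G$ satisfies*
$$E\,\frac1\ell\sum_{i=1}^\ell D(P_{(i)})\le\bigl(\sqrt{2B}+1\bigr)\frac m{\sqrt\ell}.$$
*For every $m$, there is a MAC for which this average is at least $m/\sqrt{8\ell}$ for all $\ell$ and all invertible $G$.*

The second result concerns users who share a code. Let $M$ be a $k\times\ell$ matrix of rank $k$, and let $MX^\ell$ denote the syndromes of all $m$ users. Revealing $MX^\ell$ to the receiver amounts to giving each user an independent, uniformly chosen coset of $\ker M$. Define
$$R^*(P)=1-z_1=\min_{T\ne0}\frac{I(X;Y\mid X\bmod T)}{\dim T}.$$

**Theorem 5.** *Let $P$ be an $m$-user MAC with slopes $z_j$, and let $M$ be uniform among the $k\times\ell$ matrices of rank $k$. Then*
$$0\le H(X^\ell\mid MX^\ell,Y^\ell,M)-\sum_j(\ell z_j-k)_+\le\sqrt{\pi B\ell}\,\sum_j\exp\Bigl(-\frac{(k-\ell z_j)^2}{4B\ell}\Bigr).$$
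*In particular, suppose the rate per user satisfies $1-k/\ell\le R^*(P)-\delta$ with $\delta>0$. Then maximum-likelihood decoding of all users has error probability, averaged over the code and the cosets, at most*
$$m\,(\ln q)\sqrt{\pi B\ell}\;e^{-\delta^2\ell/(4B)}.$$

**Remark 6.** Length $O(\delta^{-2}\log(m/(\delta\epsilon)))$ thus suffices for error probability $\epsilon$. The factor $\delta^{-2}\log m$ is already needed for $m$ independent channels with erasure probability $1/2$. The rate $R^*$ cannot be exceeded with any $M$. Indeed, at rate $R^*+\delta$, inequality (10) below with $T=T_1$ and Fano's inequality give an average error probability of at least $\delta-1/\ell$.

Both theorems will follow from Proposition 8, which treats semistable channels, and Lemma 9, which reassembles the layers. For a random $G$, write
$$g_k=E\,H(P_{(k)})=H(U_k\mid\Gamma_k),\qquad\Gamma_k=(U^{k-1},Y^\ell,G).$$
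Let $(X,Y)$ be one more independent use of $P$, and put
$$b_k=H(X\mid X+U_k,\,Y,\,\Gamma_k).$$
This is the uncertainty that a new channel use adds when it is included in the $k$th parity check.

**Lemma 7.** *The sequence $g_k$ is nonincreasing, and $b_\ell\le g_\ell$. If $P$ is semistable of slope $z$, then*
$$b_k\le z\,g_k+(6K+1)(g_k-g_{k+1}),\qquad1\le k<\ell .$$

*Proof.* We have $b_\ell=H(U_\ell\mid X+U_\ell,Y,\Gamma_\ell)\le g_\ell$. Now fix $k<\ell$, and put $\Gamma=\Gamma_k$, $S=U_k+U_{k+1}$ and $\Delta=g_k-g_{k+1}$. The law of $G$ is invariant under invertible operations on rows $k$ and $k+1$. Hence
$$H(U_k\mid\Gamma)=H(U_{k+1}\mid\Gamma)=H(S\mid\Gamma)=g_k .$$
It follows that
$$I(U_k;U_{k+1}\mid\Gamma)=I(U_k;S\mid\Gamma)=\Delta,\tag{5}$$
and in particular $\Delta\ge0$.

Let $A_{\gamma,s}$ have the law of $U_k$ given $\Gamma=\gamma$ and $S=s$. Apply (4) for each $\gamma$, apply Theorem 3 for each $(\gamma,s)$, and average. The last three terms of (4) cancel on average, leaving
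$$E_{\gamma,s}\min_TD(A_{\gamma,s},T)\le6K\Delta .\tag{6}$$
This use of two linear forms and their sum is adapted from the "endgame" of [15].

Next, let $A$ be any $V$-valued variable independent of $(X,Y)$, and let $T$ be any subspace. By semistability,
$$\begin{aligned}H(X\mid X+A,Y)&\le H(X\bmod T\mid X+A)+h_P(T)\\&\le H(A\bmod T)+z\dim T\\&\le zH(A)+D(A,T).\end{aligned}$$
The last step uses $\dim T\le H(A)+[\dim T-H(A\mid A\bmod T)]$, in which the bracket is nonnegative. Take $A=A_{\gamma,s}$, choose the best $T$ for each $(\gamma,s)$, and average. By (6),
$$H(X\mid X+U_k,Y,\Gamma,S)\le zg_k+6K\Delta .$$
Removing $S$ from the conditioning increases the left side by
$$I(X;S\mid X+U_k,Y,\Gamma)\le I(X,Y,U_k;S\mid\Gamma)=I(U_k;S\mid\Gamma),$$
which equals $\Delta$ by (5). ∎

Since $m\ge g_1\ge\dots\ge g_\ell\ge0$, there is a random variable $J_\ell$ on $\{0,\dots,\ell\}$ with
$$\Pr[J_\ell\ge k]=g_k/m,\qquad k=1,\dots,\ell .$$
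It plays the role of the number of erasures per user. By the chain rule,
$$H(X^\ell\mid U^k,Y^\ell,G)=m\,E(J_\ell-k)_+ .\tag{7}$$
If $P$ is semistable of slope $z$, the case $k=0$ gives $EJ_\ell=z\ell$.

**Proposition 8.** *Let $P$ be semistable of slope $z$, and let $\sigma=\min\{1,3\ell\bar z\}$. For $|\theta|\le1/2$,*
$$E\,e^{\theta(J_\ell-z\ell)}-1\le\sigma\bigl(e^{B\theta^2\ell}-1\bigr).$$

*Proof.* See Appendix A. ∎

Letting $\theta\to0$ gives $\operatorname{Var}J_\ell\le2B\ell$. Taking $\theta=\pm w/(2B\ell)$ gives
$$\Pr[J_\ell-z\ell\ge w],\ \Pr[J_\ell-z\ell\le-w]\ \le\ e^{-w^2/(4B\ell)}\tag{8}$$
for $0\le w\le\ell$. For $w>\ell$ the bound is trivial.

The next lemma extends the supermartingale inequalities of [2]. Write $P^{[c]}_{(i)}$ for the $i$th synthetic channel of the layer $P^{[c]}$.

**Lemma 9.** *For every invertible $G$, every real $t$ and all integers $\ell\ge\nu_1\ge\dots\ge\nu_r\ge0$,*
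$$\sum_{i=1}^\ell\Psi_{P_{(i)}}(t)\ge\sum_{c=1}^r\sum_{i\le\nu_c}\bigl[H(P^{[c]}_{(i)})-tm_c\bigr].$$

*Proof.* Place $U_i^{[c]}$ in cell $(i,c)$ of an $\ell\times r$ array, and let $\Omega=\{(i,c):i\le\nu_c\}$. Given an ordering of the cells, define the *value* of a cell as its entropy conditioned on $Y^\ell$ and all earlier cells.

In the *row order*, cells are sorted by increasing $i$ and then by decreasing $c$. Row $i$ of $\Omega$ has the form $\{(i,c):c\le a_i\}$, and its total value is $h_{P_{(i)}}(T_{a_i})$. This is at most $\Psi_{P_{(i)}}(t)+t\sum_{c\le a_i}m_c$.

In the *column order*, cells are sorted by decreasing $c$ and then by increasing $i$. Since $G$ is invertible, the value of $(i,c)$ is now $H(P^{[c]}_{(i)})$. It thus suffices to show that the total value of $\Omega$ is no larger in the column order than in the row order.

Pass from the row order to the column order by swapping adjacent cells on which the two orders disagree. Each swap moves a cell $(i',c')$ ahead of a cell $(i,c)$ with $i<i'$ and $c<c'$. It transfers a conditional mutual information, which is nonnegative, from $(i,c)$ to $(i',c')$. If $(i',c')\in\Omega$, then $(i,c)\in\Omega$. Hence no swap increases the total value of $\Omega$. ∎

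Let $J^{[c]}$ be the variable $J_\ell$ of the $c$th layer. Substitute Lemma 9 into (2), use $\sum_iH(P_{(i)})=\sum_{c,i}H(P^{[c]}_{(i)})$, and average over $G$. For $0\le t\le1$, the result is
$$E\sum_iD_t(P_{(i)})\le\sum_cm_c\,E\Bigl[t\,(\nu_c-J^{[c]})_++(1-t)(J^{[c]}-\nu_c)_+\Bigr].\tag{9}$$

*Proof of Theorem 4.* Take $t=1/2$ and $\nu_c=\lfloor\ell\zeta_c\rfloor$ in (9). By (3) and the variance bound,
$$E\sum_iD(P_{(i)})\le\sum_cm_c\,E|J^{[c]}-\nu_c|\le m\bigl(\sqrt{2B\ell}+1\bigr).$$

For the converse, let $P$ erase the whole input with probability $1/2$ and reveal it otherwise. Given the erasure pattern, $U_i$ is either determined by $(Y^\ell,U^{i-1})$ or uniform given them. Let $e_i$ be the probability of the second case. Then $h_{P_{(i)}}(T)=e_i\dim T$, so $D(P_{(i)})=m\bar e_i$. The number of undetermined $U_i$ equals the number $L$ of erasures. With $n_0=\#\{i:e_i\ge1/2\}$,
$$\sum_i\bar e_i\ge E|L-n_0|\ge E|L-\ell/2|\ge\sqrt{\ell/8}.$$
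Here we used that $\ell/2$ is a median of $L$, followed by Khintchine's inequality. ∎

*Proof of Theorem 5.* For every fixed $M$ and $T$,
$$H(X^\ell\mid MX^\ell,\,X^\ell\bmod T,\,Y^\ell)\ge\ell h_P(T)-k\dim T,\tag{10}$$
because $MX^\ell$ takes at most $q^{k\dim T}$ values once $X^\ell\bmod T$ is known. The maximum of the right side over $T$ is $\ell\Psi_P(k/\ell)=\sum_j(\ell z_j-k)_+$. This proves the lower bound.

For the upper bound, expand the entropy over the layers in the order $c=r,\dots,1$. In the term for layer $c$, drop the syndromes of the other layers from the conditioning. By (7),
$$H(X^\ell\mid MX^\ell,Y^\ell,M)\le\sum_cm_c\,E(J^{[c]}-k)_+ .$$
The difference $E(J^{[c]}-k)_+-(\ell\zeta_c-k)_+$ equals $E(J^{[c]}-k)_+$ if $k\ge\ell\zeta_c$, and $E(k-J^{[c]})_+$ otherwise. By (8), in either case it is at most
$$\int_{|k-\ell\zeta_c|}^\infty e^{-w^2/(4B\ell)}\,dw\le\sqrt{\pi B\ell}\;e^{-(k-\ell\zeta_c)^2/(4B\ell)}.$$

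Finally, if $1-k/\ell\le R^*-\delta$, then $k-\ell z_j\ge\delta\ell$ for all $j$. The error probability of the best guess is at most $\ln q$ times the conditional entropy, since $1-p\le-\ln p$. ∎

## IV. Rate of polarization with kernels of fixed size

A single random matrix gives no fast encoder or decoder. We now recover the recursive structure of polar codes while keeping nearly the same rate of polarization.

Let $G_1,\dots,G_n$ be independent random $\ell\times\ell$ matrices. Apply $G_1$ to $P$, then $G_2$ to each of the resulting channels, and so on. This produces $N=\ell^n$ MACs $P^{\mathbf s}$, indexed by $\mathbf s\in\{1,\dots,\ell\}^n$. Up to a reordering of the channel uses, they are the synthetic channels of the Kronecker product of the $G_i$.

A polar code is specified by choosing, for each $\mathbf s$, a set of users whose symbols are frozen. Frozen symbols are drawn uniformly and revealed to the receiver, and the others carry data. The receiver estimates the vectors $U_{\mathbf s}$ successively.

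**Theorem 10.** *For all $\eta,a>0$ there is a kernel size $\ell$, depending only on $q$, $\eta$ and $a$, such that the following hold for every $m$, every $m$-user MAC $P$ and every $n\ge1$.*

*(i) $\displaystyle E\,\frac1N\sum_{\mathbf s}D(P^{\mathbf s})\le mN^{-1/2+\eta}$.*

*(ii) For some choice of the kernels, there is a polar code with sum rate at least $I(P)-mN^{-1/2+\eta}$ and block error probability at most $mN^{-a}$ under successive cancellation.*

In particular, block length $(m/\epsilon)^{2+o(1)}$ suffices for a total gap $\epsilon$ to the sum rate. As in the single-user analyses [6], [8]–[10], we use a potential that is a small power of the distance from the extremes. Here it is summed over the slopes:
$$\Phi_\alpha(P)=\sum_j\bar z_j^{\,\alpha}.$$
Theorem 10 is a consequence of the following contraction.

**Lemma 11.** *For $0<\alpha\le1/2$ there is $\ell_0=\ell_0(q,\alpha)$ such that, for all $\ell\ge\ell_0$, all $m$ and all $P$, a random $G$ satisfies*
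$$E\,\frac1\ell\sum_i\Phi_\alpha(P_{(i)})\le\ell^{-1/2+2\alpha}\,\Phi_\alpha(P).$$

*Proof.* See Appendix B. ∎

*Proof of Theorem 10.* Take $\alpha=\min\{1/2,\ \eta/(a+4)\}$ and $\ell\ge\max\{\ell_0,\ln q\}$. Each kernel is independent of the channels to which it is applied. Iterating Lemma 11 therefore gives
$$E\,\frac1N\sum_{\mathbf s}\Phi_\alpha(P^{\mathbf s})\le mN^{-1/2+2\alpha}.\tag{11}$$
Since $D\le\Phi_\alpha$, part (i) follows.

For (ii), fix kernels for which the average in (11) obeys the stated bound, and put $\tau=N^{-a-2}$. Consider one synthetic channel $Q$, with input $U$, output $Y'$ and slopes $z_j$. Let $T$ be the subspace in Lemma 2 whose dimension is the number of slopes above $\tau$. Then
$$H(U\bmod T\mid Y')=\sum_{z_j\le\tau}z_j\le m\tau$$
and
$$\dim T-H(Q)\le\sum_{z_j>\tau}(1-z_j)\le\tau^{-\alpha}\Phi_\alpha(Q).$$

Freeze a set of $\dim T$ users onto whose coordinates $T$ projects bijectively. The frozen symbols and $U\bmod T$ together determine $U$. So, given the true earlier vectors, the receiver errs on $U$ with probability at most $m\tau\ln q$. The usual union bound over the first error gives a block error probability of at most $Nm\tau\ln q\le mN^{-a}$.

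The average of $H(Q)$ over the synthetic channels is $H(P)$. By (11), the sum rate therefore falls short of $I(P)$ by at most
$$\tau^{-\alpha}mN^{-1/2+2\alpha}\le mN^{-1/2+\eta}.\qquad∎$$

## V. Discussion

For fixed $\ell$, each user in Theorem 10 encodes in $O(N\log N)$ operations. The decoder needs $q^{O(m\ell)}N\log N$ operations, which is polynomial in the size $q^m$ of the joint input alphabet but exponential in $m$. The kernel ensemble does not depend on the channel. The particular kernels and frozen sets may, and we have not given an efficient way to find them. As in [2], only the sum rate is guaranteed, since joint polarization can lose other parts of the rate region [20].

A user with an alphabet of size $q^r$ may be treated as $r$ users. Our results therefore also cover single-user channels with $q^m$ inputs, using kernels over $\mathbb F_q$ whose size does not grow with the alphabet.

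The original transform of [2] also polarizes uniformly in $m$, although our bound on its exponent is small. For that transform, the use of Theorem 3 cannot be avoided.

**Theorem 12.** *Let $\lambda=1-1/(32(K+1)^2)$. For every $m$ and every $m$-user MAC $P$,*
$$\tfrac12\Phi_{1/2}(P^-)+\tfrac12\Phi_{1/2}(P^+)\le\lambda\,\Phi_{1/2}(P).\tag{12}$$
*In particular, for $q=2$ and $N=2^n$, the average of $D(P^{\mathbf s})$ over $\mathbf s\in\{-,+\}^n$ is at most $mN^{-1/1100}$. Conversely, if (12) holds for all $m$ and $P$ with some $\lambda\in(0,1)$, then Theorem 3 holds with a constant depending only on $\lambda$.*

The proof is in Appendix C.

Two questions remain open here. The first is whether one fixed kernel can give Theorem 10 for all channels and all $m$ at once. The second is whether, among semistable binary MACs of a given slope, $H(P^-)$ is smallest for a product of identical binary symmetric channels. A positive answer would greatly improve the exponent in Theorem 12.

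## Appendix A: Proof of Proposition 8

We study how $J_\ell$ changes when $\ell$ grows by one. Let
$$f_\ell(k)=m\,E(J_\ell-k)_+,\qquad\pi_j=\Pr[J_\ell=j].$$
By (7), $f_\ell(k)$ is the entropy of $X^\ell$ given $Y^\ell$ and the linear forms in a uniformly random $k$-dimensional subspace of $\mathbb F_q^\ell$. Below, $g_k$ and $b_k$ refer to length $\ell$.

Fix $1\le k\le\ell$, and let $R$ be a uniformly random $k$-dimensional subspace of $\mathbb F_q^{\ell+1}$. There are three disjoint cases.

1. $R\subseteq\mathbb F_q^\ell\times\{0\}$. This has probability $p_0=(q^{\ell+1-k}-1)/(q^{\ell+1}-1)\le q^{-k}$. The residual entropy is $f_\ell(k)+zm$.

2. $R$ contains the last unit vector. This has probability $p_1=(q^k-1)/(q^{\ell+1}-1)\le q^{k-\ell-1}$. The residual entropy is $f_\ell(k-1)=f_\ell(k)+g_k$.

3. Otherwise, $R$ is spanned by $R'\times\{0\}$ and $(u,1)$, where $R'$ is a uniform $(k-1)$-dimensional subspace of $\mathbb F_q^\ell$ and $u$ is uniform outside $R'$. We may take the receiver to see $U^{k-1}$ and $U_k+X_{\ell+1}$. Expanding the entropy with $X_{\ell+1}$ first gives $b_k+f_\ell(k)$.

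Combining the cases,
$$f_{\ell+1}(k)-f_\ell(k)-zg_k=p_0z(m-g_k)+p_1(1-z)g_k+(1-p_0-p_1)(b_k-zg_k).$$
Let $\xi$ be a Bernoulli variable of mean $z$, independent of $J_\ell$. Then $m\,E(J_\ell+\xi-k)_+=f_\ell(k)+zg_k$. Dividing by $m$ and applying Lemma 7, we obtain
$$E(J_{\ell+1}-k)_+\le E(J_\ell+\xi-k)_++r_k,\tag{13}$$
where
$$r_k=z\,q^{-k}\Pr[J_\ell<k]+(1-z)\,q^{k-\ell-1}\Pr[J_\ell\ge k]+\begin{cases}(6K+1)\pi_k,&k<\ell,\\(1-z)\pi_\ell,&k=\ell.\end{cases}$$

For $j\in\{0,\dots,\ell+1\}$,
$$e^{\theta j}=1+(e^\theta-1)j+(2\cosh\theta-2)\sum_{k=1}^\ell e^{\theta k}(j-k)_+ .$$
The variables $J_{\ell+1}$ and $J_\ell+\xi$ take values in this set and have the same mean. Also, $0\le2\cosh\theta-2\le2\theta^2$ for $|\theta|\le1/2$. Hence (13) gives
$$E\,e^{\theta J_{\ell+1}}\le E\,e^{\theta\xi}\;E\,e^{\theta J_\ell}+2\theta^2\sum_{k=1}^\ell r_ke^{\theta k}.\tag{14}$$

Since $e^{|\theta|}/q\le\sqrt e/2<0.83$, summing geometric series gives
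$$\sum_{k>j}q^{-k}e^{\theta k}\le5e^{\theta j},\qquad\sum_{k\le j}q^{k-\ell-1}e^{\theta k}\le3e^{\theta j}\qquad(0\le j\le\ell).$$
In $\sum_kr_ke^{\theta k}$, the first term of $r_k$ involves only the $\pi_j$ with $j<\ell$, and the second only those with $j>0$. Therefore
$$\sum_kr_ke^{\theta k}\le6(K+1)\,E\bigl[v(J_\ell)e^{\theta J_\ell}\bigr],\tag{15}$$
where $v(0)=z$, $v(\ell)=1-z$, and $v(j)=1$ for $0<j<\ell$.

From $EJ_\ell=z\ell$ we get $\pi_0\le1-z$, $\pi_\ell\le z$ and $\Pr[0<J_\ell<\ell]\le\ell\bar z$. It follows that
$$E\,v(J_\ell)\le\min\{1,3\ell\bar z\}.$$

Now fix a final length $L$ and put $\sigma=\min\{1,3L\bar z\}$. For $\ell\le L$, write $y=\theta(J_\ell-z\ell)$ and
$$\mu_\ell=E\,e^y-1=E\,[e^y-1-y]\ge0.$$
We have $e^y\le2(e^y-1-y)+2$ for all real $y$, and $0\le v\le1$. Thus
$$E[v(J_\ell)e^y]\le2(\mu_\ell+\sigma).$$
Moreover, $E\,e^{\theta(\xi-z)}\le1+\theta^2z(1-z)$, with $z(1-z)\le\sigma\le1$, and $e^{-\theta z}\le2$. Multiplying (14) by $e^{-\theta z(\ell+1)}$ and using (15),
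$$\mu_{\ell+1}\le\mu_\ell+\theta^2(\mu_\ell+\sigma)+48(K+1)\theta^2(\mu_\ell+\sigma).$$
Hence
$$\mu_{\ell+1}+\sigma\le(1+B\theta^2)(\mu_\ell+\sigma).$$
The variable $J_1$ is Bernoulli with mean $z$, so $\mu_1\le\theta^2\sigma$. By induction, $\mu_L+\sigma\le\sigma e^{B\theta^2L}$, which is the claim. ∎

## Appendix B: Proof of Lemma 11

Let $\rho(t)=\alpha(1-\alpha)\,\bar t^{\,\alpha-2}$ on $(0,1)$. For $y\ge0$ and $z\in[0,1]$,
$$\int_0^1\min\{\bar t,y\}\rho(t)\,dt\le2y^\alpha,\qquad\int_0^1\min\{(1-t)z,\,t(1-z)\}\rho(t)\,dt\ge\tfrac14\bar z^{\,\alpha}.\tag{16}$$
For the first inequality, extend the integral over $(0,1/2)$ to $(0,\infty)$ and use symmetry. For the second, assume $z\le1/2$ and integrate only over $t\le z$, which gives $(1-z)(1-\alpha)z^\alpha$. By (2), every MAC $Q$ therefore satisfies
$$\Phi_\alpha(Q)\le4\int_0^1D_t(Q)\rho(t)\,dt .\tag{17}$$

Take $\ell\ge2$ and set
$$\epsilon=\ell^{-1/\alpha},\qquad w=2\sqrt{B\ell\ln(12\ell^2/\epsilon)}.$$
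Let $J=J_\ell$ belong to a semistable channel of slope $z$. We claim that
$$E\bigl(|J-z\ell|-w\bigr)_+\le\epsilon\bar z .\tag{18}$$
This is trivial if $w\ge\ell$. Otherwise, put $\theta=w/(2B\ell)\le1/2$. Averaging Proposition 8 over $\pm\theta$ gives
$$E\bigl[\cosh\bigl(\theta(J-z\ell)\bigr)-1\bigr]\le3\ell\bar z\,e^{B\theta^2\ell}.$$
Since $\theta w\ge2$, we have $\cosh(\theta w)-1\ge e^{\theta w}/4$. By Markov's inequality,
$$\Pr[|J-z\ell|\ge w]\le12\ell\bar z\,e^{-w^2/(4B\ell)}=\epsilon\bar z/\ell ,$$
and (18) follows because $|J-z\ell|\le\ell$.

For each $t\in(0,1)$, we will choose an integer $\nu=\nu(t,z)\in[0,\ell]$, nondecreasing in $z$, such that
$$E\bigl[t(\nu-J)_++(1-t)(J-\nu)_+\bigr]\le(w+2)\min\{\bar t,\ell\bar z\}+\ell\min\{\bar t,\epsilon\bar z\}.\tag{19}$$
Suppose first that $t\le1/2$.

- If $z\le t/\ell$, take $\nu=0$. The left side of (19) is at most $\ell z=\min\{t,\ell\bar z\}$.

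- If $t/\ell<z<t/\epsilon$, take $\nu=\min\{\ell,\lceil z\ell+w\rceil\}$. By (18), the left side is
$$t(\nu-z\ell)+E(J-\nu)_+\le t\min\{w+1,\ \ell(1-z)\}+\epsilon\bar z .$$
The first term is at most $(w+1)\min\{t,\ell\bar z\}$; when $z\le1/2$, this uses $t<\ell z$. The second term is at most $\min\{t,\ell\bar z\}$, because $\epsilon z<t$.

- If $z\ge t/\epsilon$, take $\nu=\ell$. The left side is $t\ell(1-z)\le\ell\min\{t,\epsilon\bar z\}$.

This choice is nondecreasing in $z$. For $t>1/2$, take $\nu(t,z)=\ell-\nu(1-t,1-z)$, which is also nondecreasing in $z$. The same computation then applies to $\ell-J$, since (18) is two-sided.

The slopes $\zeta_c$ decrease with $c$, so $\nu_c=\nu(t,\zeta_c)$ is admissible in (9). Combining (17), (9), (19) and the first inequality in (16),
$$E\sum_i\Phi_\alpha(P_{(i)})\le8\sum_j\Bigl[(w+2)(\ell\bar z_j)^\alpha+\ell(\epsilon\bar z_j)^\alpha\Bigr]=8\bigl[(w+2)\ell^\alpha+1\bigr]\Phi_\alpha(P).$$
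We have $w=O(\sqrt{\ell\ln\ell})$, with a constant depending only on $q$ and $\alpha$. So the last factor multiplying $\Phi_\alpha(P)$ is at most $\ell^{1/2+2\alpha}$ once $\ell\ge\ell_0(q,\alpha)$. ∎

## Appendix C: Proof of Theorem 12

Let $X_y$ have the law of $X$ given $Y=y$, and let $y,y'$ be independent outputs. Put
$$d(P)=H(P^-)-H(P)=H(P)-H(P^+)=E_{y,y'}\,d[X_y;X_{y'}].$$

*Proof of (12).* We first put Theorem 3 in conditional form, as in [17, Corollary 5.5]. Choose $y$ with $E_{y'}\,d[X_y;X_{y'}]\le d(P)$, and let $T$ minimize $D(X_y,T)$. Theorem 3 gives $d[X_y;W_T]\le Kd(P)$. By the triangle inequality,
$$D(P,T)=2E_{y'}\,d[X_{y'};W_T]\le2(K+1)\,d(P).$$
Set $\kappa=1/(2K+2)$. Applying this bound to each layer and using (3),
$$H\bigl((P^{[c]})^-\bigr)\ge m_c(\zeta_c+\kappa\bar\zeta_c).$$

Both maps $z\mapsto z\pm\kappa\bar z$ are increasing. So in Lemma 9 we may let $\nu_c$ be the number of the two values $\zeta_c\pm\kappa\bar\zeta_c$ that exceed $t$. The entropies of the two synthetic channels of a layer sum to $2m_c\zeta_c$, and we get
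$$\Psi_{P^-}(t)+\Psi_{P^+}(t)\ge\sum_j\bigl[(z_j+\kappa\bar z_j-t)_++(z_j-\kappa\bar z_j-t)_+\bigr]$$
for all $t$. The $2m$ slopes of $P^-$ and $P^+$ have the same sum as the $2m$ numbers $z_j\pm\kappa\bar z_j$, and hence majorize them. Since $x\mapsto\sqrt{\bar x}$ is concave,
$$\Phi_{1/2}(P^-)+\Phi_{1/2}(P^+)\le\bigl(\sqrt{1+\kappa}+\sqrt{1-\kappa}\bigr)\Phi_{1/2}(P)\le2\bigl(1-\kappa^2/8\bigr)\Phi_{1/2}(P).$$
This is (12). For $q=2$, we have $\lambda=1-1/1568<2^{-1/1100}$, and the bound on $D$ follows by iteration.

*Proof of the converse.* Assume (12) for some $\lambda\in(0,1)$. Let $P$ be semistable of slope $z\in(0,1)$, and write $d=d(P)$.

Further conditioning gives $h_{P^+}(T)\le h_P(T)$. Subtracting an independent copy does not decrease the conditional entropy of $X\bmod T$, so $h_{P^-}(T)\le h_P(T)+d$. Hence $\Psi_{P^\pm}(z)\le d$. The slopes $z_j'$ of either channel then satisfy
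$$\sum_j|z_j'-z|=2\Psi_{P^\pm}(z)-\bigl[H(P^\pm)-zm\bigr]\le3d .$$
All but at most $3d/((1-\lambda)\bar z)$ of them therefore have $\min\{z_j',1-z_j'\}\ge\lambda\bar z$. Substituting into (12),
$$\lambda m\sqrt{\bar z}\ge\Bigl(m-\frac{3d}{(1-\lambda)\bar z}\Bigr)\sqrt{\lambda\bar z}.$$
Thus $D(P)=m\bar z\le Cd(P)$, where $C=3/((1-\lambda)(1-\sqrt\lambda))$. This bound is trivial for $z\in\{0,1\}$.

For a general $P$, the chain rule and further conditioning give $d(P)\ge\sum_cd(P^{[c]})$, while $D(P)=\sum_cD(P^{[c]})$ by (3). So $D(P)\le Cd(P)$ for every MAC. Applying this to the additive-noise channel $Y=X+A$ gives
$$\min_TD(A,T)\le C\,d[A;A]\le2C\,d[A;A']$$
for every $A'$. This is Theorem 3 with $K=C$. ∎
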